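\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\md}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\sB}{\mathsf B}
\newcommand{\sym}{\nabla^{s}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

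\title{Hybrid Sampling Dynamics Beyond Level-Set Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid sampler of Engquist, Ren and Yang runs a drift-free diffusion inside a region bounded by a level set of the potential, and Langevin dynamics outside. We ask which other interfaces are compatible with the Gibbs measure, and how fast the resulting samplers can be. With scalar noise there are no others, and the hybrid gains nothing unless the potential has a local maximum. With anisotropic noise there are many, and we characterize the convex ones. A ball qualifies exactly when its center is a critical point of its Gibbs mass. At low temperature no drift-free interior, reversible or not, does better than to replace the potential by the quasi-convex envelope of its boundary values, and for balls this bound is attained. Finally, for every Morse double well in dimension at least two, we construct interfaces that make the exponential growth rate of the relaxation time arbitrarily small.
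\end{abstract}

\section{Introduction}

Let $F$ be a potential on $\R^d$ and let $\eps>0$ be a temperature. We wish to draw samples from the Gibbs measure
\[
\pi(\mathrm dx)=Z^{-1}p(x)\md x,\qquad p:=e^{-F/\eps},\qquad Z:=\int_{\R^d}p\md x .
\]
The overdamped Langevin dynamics $\mathrm dX_t=-\nabla F(X_t)\md t+\sqrt{2\eps}\md W_t$ preserves $\pi$. When $F$ has several wells, however, its relaxation time grows like $e^{\sB(F)/\eps}$, where $\sB(F)>0$ is the critical depth of the landscape~\cite{HKS}.

One remedy is to let the noise depend on the state. Diffusion coefficients proportional to a negative power of $p$ appear in~\cite{RS}. The choice $1/p$ needs no drift at all. It is optimal in a homogenized limit on the torus~\cite{LPRSS}, and it is the derivative-free sampler of~\cite{ERY24}. On $\R^d$, Stein kernels give optimal diffusion matrices with a linear drift~\cite{Fathi,CTZ}, and a gradient-free metric with polynomial Poincar\'e bounds for some multimodal targets is given in~\cite{BZ}. All these methods alter the dynamics on the whole space.

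Engquist, Ren and Yang~\cite{ERY26} proposed a local alternative. They keep the Langevin dynamics outside a region $D$, where it provides confinement, and run $\mathrm dX_t=\sqrt{2a(X_t)}\md W_t$ inside. The interface $\Gamma=\partial D$ lies in a level set $\{F=F_0\}$, and $a=\eps e^{(F-F_0)/\eps}$. For a radially symmetric double well they show that the barrier becomes $F_0-\min F$, which can be lower than the Langevin barrier.

That landscape is special, because one well encloses the other. For two wells side by side, such as
\begin{equation}\label{EQ:Example}
F(x)=(x_1^2-1)^2+|x'|^2,\qquad x=(x_1,x')\in\R\times\R^{d-1},
\end{equation}
no level set below the saddle surrounds the saddle. This leads to the question of the present work. \emph{Across which interfaces can a drift-free diffusion be glued to Langevin dynamics without changing $\pi$, and which barriers can it then remove?}

For scalar noise the answer is rigid. The construction of~\cite{ERY26} is the only one, and it is never faster than Langevin dynamics if $F$ has no local maximum (Proposition~\ref{PROP:Scalar}). We therefore allow a diffusion matrix in $D$, and obtain three results.

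First, we characterize the admissible convex interfaces by an inequality for convex functions (Theorem~\ref{THM:Criterion}). For a ball, the inequality reduces to the $d$ equations $\int_\Gamma p\,n\md\sigma=0$, and the diffusion matrix can be written down from values of $F$ alone (Theorem~\ref{THM:Ball}). Every potential has admissible balls of every radius.

Second, we identify the best barrier that an interface allows. Replace $F$ in $D$ by
\[
V_D(x)=\min\bigl\{h:\ x\in\conv(\Gamma\cap\{F\le h\})\bigr\},
\]
the quasi-convex envelope of its boundary values. For any bounded $D$ and any drift-free interior, reversible or not, the relaxation time is at least $e^{(\sB(V_D)-o(1))/\eps}$, where $\sB(V_D)$ is the barrier of the new landscape (Theorem~\ref{THM:Lower}). For admissible balls this is sharp (Theorem~\ref{THM:Exact}). In the radial case it shows that the exponent of~\cite{ERY26} cannot be improved on the same interface. For~\eqref{EQ:Example}, the unit ball lowers the exponent from $1$ to $0$.

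Third, we show that no symmetry is needed for this gain. For every Morse potential with two local minima and every $\eta>0$, there is a hybrid whose relaxation time is at most $e^{\eta/\eps}$ for small $\eps$ (Theorem~\ref{THM:Remove}). Its drift-free region is a thin capsule spanning the shortest gap between the wells. The same holds for any number of wells of distinct depths if the shortest gaps do not meet.

The proofs rest on an analogy with statics. In the reversible case, $p$ times the diffusion matrix is a divergence-free positive tensor in the sense of Serre~\cite{Serre}. It is the stress in a body that can only carry tension and is pulled along its normals with force density $\eps p$. The duality between such stresses and monotone displacements is classical for masonry~\cite{GG,DP}. For cable webs it is developed in~\cite{BMMS}, together with representations by wires joining pairs of loaded points. See~\cite{BB} for the second-order equation that governs the irreversible case. We borrow these ideas, as well as the fact that a web under tension stays in the convex hull of its loads. Sampling requires more, namely bounded stresses with pointwise lower bounds that are sharp across exponentially different scales, and domains on which the load is in exact equilibrium. Joining known modes by a modified metric is also the idea of~\cite{LSS}, where no drift-free constraint is imposed.

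Section~\ref{SEC:Hybrid} sets up the dynamics and treats scalar noise. Section~\ref{SEC:Admissible} describes the admissible interfaces, and Section~\ref{SEC:Barrier} determines the optimal barrier. The capsules are constructed in Section~\ref{SEC:Capsule}. Section~\ref{SEC:Concl} discusses the limits of the results.

\section{Hybrid dynamics with a general interface}\label{SEC:Hybrid}

Throughout, $d\ge2$ and $0<\eps\le1$. The potential is smooth, $|\nabla F|$ grows at most polynomially, and there are $c_F,R_0>0$ such that
\begin{equation}\label{EQ:Confine}
x\cdot\nabla F(x)\ge c_F|x|\qquad\text{for }|x|\ge R_0 .
\end{equation}
The region $D$ is a bounded open set with $C^{1,1}$ boundary $\Gamma$, outer normal $n$ and surface measure $\sigma$. Constants $c,C>0$ may change from line to line. In low-temperature estimates they do not depend on $\eps$.

\subsection{Fillings and relaxation times}

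Let $A$ be a bounded, measurable, symmetric and uniformly positive definite matrix field on $D$. Its bounds may depend on $\eps$. We consider the It\^o equation
\begin{equation}\label{EQ:SDE}
\mathrm dX_t=
\begin{cases}
\sqrt{2A(X_t)}\md W_t, & X_t\in D,\\
-\nabla F(X_t)\md t+\sqrt{2\eps}\md W_t, & X_t\notin D .
\end{cases}
\end{equation}
As in~\cite{ERY26}, the process simply switches at $\Gamma$, with no reflection or local-time term. Its generator $\cL$ equals $A:\nabla^2$ in $D$ and $\eps\Delta-\nabla F\cdot\nabla$ outside. We introduce the \emph{conductance} $S$, the \emph{load} $\Lambda$ and the Dirichlet form $\cE$ by
\begin{gather*}
S:=\eps^{-1}pA,\qquad \Lambda(u):=\int_\Gamma p\,u\cdot n\md\sigma,\\
\cE(f,g):=\frac\eps Z\Bigl(\int_D\nabla g\cdot S\nabla f\md x+\int_{\R^d\setminus D}p\,\nabla g\cdot\nabla f\md x\Bigr).
\end{gather*}
Here $u$ is a smooth vector field. We write $\sym u$ for the symmetric part of its Jacobian.

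\begin{definition}
The field $A$ is a \emph{filling} of $D$ if
\begin{equation}\label{EQ:Filling}
\int_D S:\sym u\md x=\Lambda(u)
\end{equation}
for every smooth gradient field $u=\nabla f$. It is a \emph{reversible filling} if~\eqref{EQ:Filling} holds for every smooth field $u$.
\end{definition}

A reversible filling is thus a weak solution of $\dv S=0$ in $D$ with $An=\eps n$ on $\Gamma$. Fillings of regions with disjoint closures combine to a filling of their union.

\begin{lemma}\label{LMMA:Filling}
Equation~\eqref{EQ:SDE} has a weak solution with $X_t\sim\pi$ for all $t\ge0$ if and only if $A$ is a filling. For a reversible filling, the $\pi$-symmetric diffusion associated with $\cE$ is such a solution.
\end{lemma}
\begin{proof}
For $f\in C_c^\infty(\R^d)$ and smooth $g$, integration by parts outside $D$ gives
\[
\int g\,\cL f\md\pi=-\cE(f,g)+\frac\eps Z\Bigl(\int_DS:\sym(g\nabla f)\md x-\Lambda(g\nabla f)\Bigr).
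\]
With $g=1$, we see that $A$ is a filling exactly when $\pi$ is a stationary solution of the Fokker--Planck equation. This is necessary by It\^o's formula. It is sufficient by the superposition principle~\cite[Theorem~2.5]{Trevisan}: a narrowly continuous probability solution of a Fokker--Planck equation, with respect to which the coefficients are integrable, is the flow of marginals of a solution of the martingale problem.

For a reversible filling the bracket vanishes for all $g$. The closure of $\cE$ is a regular, strongly local Dirichlet form. It is conservative, since $1$ belongs to its domain and has zero energy. Its generator extends $\cL$, so the associated diffusion~\cite{FOT} started from $\pi$ solves the martingale problem.
\end{proof}

The \emph{relaxation time} of a solution with marginals $\pi$ is
\[
T(X):=\inf\Bigl\{t\ge0:\ \Cov\bigl(f(X_0),f(X_t)\bigr)\le\tfrac12\Var_\pi f\ \text{ for all }f\in L^2(\pi)\Bigr\}.
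\]
For the symmetric diffusion, $T(X)=(\log2)/\lambda$, where $\lambda=\inf_f\cE(f,f)/\Var_\pi f$ is the spectral gap. Let $T_\eps(D)$ be the infimum of $T(X)$ over all fillings of $D$ and all such solutions. Let $T^{\rm rev}_\eps(D)\ge T_\eps(D)$ be the infimum of $(\log 2)/\lambda$ over reversible fillings. An empty infimum is $+\infty$.

\begin{remark}
One cannot shorten these times by multiplying $A$ by a large constant. Taking $u(x)=x$ in~\eqref{EQ:Filling} gives
\[
\int_D\tr A\md\pi=\int_D(d\eps-x\cdot\nabla F)\md\pi .
\]
All fillings of $D$ therefore have the same mean diffusivity, and it is bounded uniformly in $\eps$.
\end{remark}

\subsection{Scalar noise forces a level set}

\begin{proposition}\label{PROP:Scalar}
Let $D$ be connected. Then $A=aI$ is a filling if and only if $F$ equals a constant $F_0$ on $\Gamma$ and $a=\eps e^{(F-F_0)/\eps}$. If moreover $F$ has no local maximum in $D$, the spectral gap of this hybrid is at most that of the Langevin dynamics.
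\end{proposition}
\begin{proof}
Write $S=qI$. By density, a filling satisfies $\int_Dq\,\Delta f\md x=\int_\Gamma p\,\partial_nf\md\sigma$ for all $f\in H^2(D)$. Every $g\in L^2(D)$ with mean zero equals $\Delta f$ for some $f\in H^2(D)$ with $\partial_nf=0$~\cite{Grisvard}. Hence $\int_D qg\md x=0$, and $q$ is constant. Then $\int_\Gamma(p-q)\partial_nf\md\sigma=0$ for all $f$, so $p=q$ on $\Gamma$. The converse, with reversibility, is the divergence theorem.

If $F$ has no local maximum in $D$, then $F\le F_0$ there. Thus $a\le\eps$, and $\cE$ is dominated by the Dirichlet form of the Langevin dynamics.
\end{proof}

The same argument applies to each component of a disconnected region. In particular, no scalar hybrid improves on Langevin dynamics for the potential~\eqref{EQ:Example}.

\section{Admissible interfaces}\label{SEC:Admissible}

In this section $\eps$ is fixed and $D$ is convex. A smooth field $u$ is \emph{monotone} if $\sym u\ge0$ in $D$. Equivalently,
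\[
w_u(y,z):=(u(y)-u(z))\cdot(y-z)\ge0\qquad\text{for all }y,z\in\overline D .
\]
A \emph{rigid motion} is an affine field with $\sym u=0$. We set
\[
M:=\int_\Gamma p\md\sigma,\qquad
\cW(u):=\iint_{\Gamma\times\Gamma}w_u(y,z)\,p(y)\,p(z)\md\sigma(y)\md\sigma(z).
\]

\subsection{A duality criterion}

Separation arguments naturally produce a measure-valued conductance. The next lemma produces a bounded one, with a prescribed lower bound. We use the following facts on a bounded Lipschitz domain~\cite[Chapter~II]{Temam}. Modulo rigid motions, $\|u\|_{L^1}\le C\|\sym u\|_{L^1}$, and a sequence with $u_k$ and $\sym u_k$ bounded in $L^1$ is precompact in $L^1$. For gradient fields the first fact holds modulo constants, by the Poincar\'e inequality.

\begin{lemma}\label{LMMA:Duality}
Let $\cU$ be the space of all smooth fields, or the space of smooth gradient fields. Let $\phi\in C(\overline D)$ be positive, with $\phi\le p$ on $\Gamma$, and suppose that
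\begin{equation}\label{EQ:Dual}
\Lambda(u)\ge\int_D\phi\,\dv u\md x\qquad\text{for every monotone }u\in\cU .
\end{equation}
Then there is a bounded symmetric field $S\ge\frac12\phi I$ that satisfies~\eqref{EQ:Filling} for all $u\in\cU$.
\end{lemma}
\begin{proof}
Put
\[
\Lambda'(u):=\Lambda(u)-\frac12\int_D\phi\,\dv u\md x=\int_D\Bigl(p-\frac\phi2\Bigr)\dv u\md x+\int_D\nabla p\cdot u\md x .
\]
By~\eqref{EQ:Dual}, $\Lambda'$ vanishes on the rigid motions in $\cU$. We claim that, for some $C$,
\begin{equation}\label{EQ:Claim}
\Lambda'(u)\ge-C\int_D\tr(\sym u)_-\md x\qquad\text{for all }u\in\cU .
\end{equation}
Here $E_+$ and $E_-$ denote the positive and negative parts of a symmetric matrix $E$.

Suppose that~\eqref{EQ:Claim} fails for $C=k$ and $u=u_k$, for every $k$. Normalize $\int_D\tr|\sym u_k|\md x=1$. After subtracting rigid motions in $\cU$ and passing to a subsequence, $u_k\to u$ in $L^1(D)$. The numbers $\Lambda'(u_k)$ are negative and bounded, so $\int_D\tr(\sym u_k)_-\md x\to0$. Along a further subsequence, $\dv u_k\md x$ therefore converges weakly to a probability measure $\varrho$ on $\overline D$. In the open set $D$, the distribution $\sym u$ is a positive semidefinite measure with trace $\varrho|_D$.

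We next extend~\eqref{EQ:Dual} to $u$. Translate so that $B(0,2r_0)\subset D$, and let $\rho_\delta$ be a mollifier supported in $B(0,\delta r_0)$. The field $u^\delta(x):=(\rho_\delta*u)((1-\delta)x)$ is smooth near $\overline D$ and monotone. It is a gradient if the $u_k$ are. As $\delta\to0$ we have $u^\delta\to u$ in $L^1(D)$. By Fubini's theorem and dominated convergence, $\int_Dg\,\dv u^\delta\md x\to\int_Dg\md\varrho$ for every $g\in C(\overline D)$. Applying~\eqref{EQ:Dual} to $u^\delta$ thus gives
\[
\int_D(p-\phi)\md\varrho+\int_D\nabla p\cdot u\md x\ge0 .
\]
It follows that
\[
\lim_k\Lambda'(u_k)\ge\frac12\int_D\phi\md\varrho+\int_\Gamma\Bigl(p-\frac\phi2\Bigr)\md\varrho\ge\frac12\min\phi>0 .
\]
This contradiction proves~\eqref{EQ:Claim}.

Replacing $u$ by $-u$, we see that the linear functional $\sym u\mapsto\Lambda'(u)$ is dominated by the sublinear functional $E\mapsto C\int_D\tr E_+\md x$ on symmetric $L^1$ fields. By the Hahn--Banach theorem it is represented by a field $S'$ with $0\le S'\le CI$. Take $S=S'+\frac12\phi I$.
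\end{proof}

\begin{theorem}[Admissible convex interfaces]\label{THM:Criterion}
A convex region $D$ has a filling if and only if there is $c>0$ such that
\[
\int_\Gamma(p-c)\,\partial_nf\md\sigma\ge0\qquad\text{for every smooth $f$ that is convex on }D .
\]
It has a reversible filling if and only if there is $c>0$ such that $\int_\Gamma(p-c)\,u\cdot n\md\sigma\ge0$ for every monotone $u$.
\end{theorem}
\begin{proof}
If $S\ge cI$ satisfies~\eqref{EQ:Filling} and $u$ is monotone, then $\Lambda(u)\ge c\int_D\dv u\md x=c\int_\Gamma u\cdot n\md\sigma$. Conversely, the inequality persists when $c$ is decreased. We may thus assume $c\le\min_\Gamma p$ and apply Lemma~\ref{LMMA:Duality} with $\phi\equiv c$.
\end{proof}

\subsection{Balls}

Constant fields in~\eqref{EQ:Filling} show that a region with a filling must be \emph{balanced}:
\begin{equation}\label{EQ:Balance}
\int_\Gamma p\,n\md\sigma=0 .
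\end{equation}
This says that $\pi(D)$ is stationary under translations of $D$. For balls, nothing else is needed. For $x\in D$ and $\theta\in\Sph$, let $y(x,\theta)\in\Gamma$ be the point where the ray from $x$ in direction $\theta$ leaves $D$.

\begin{theorem}[Balanced balls]\label{THM:Ball}
A ball of radius $R$ has a filling if and only if it is balanced. In that case
\begin{equation}\label{EQ:Ball Identity}
\Lambda(u)=\frac{\cW(u)}{2RM}\qquad\text{for every smooth }u,
\end{equation}
and a reversible filling, continuous on $\overline D$, is given by
\begin{equation}\label{EQ:Chord}
S(x)=\frac{2R}{M}\int_{\Sph}|y_+-y_-|^{d-2}\,p(y_+)\,p(y_-)\;\theta\otimes\theta\md\theta,\qquad y_\pm:=y(x,\pm\theta).
\end{equation}
Balanced balls of every radius exist for every $F$ and $\eps$.
\end{theorem}
\begin{proof}
Center the ball at the origin, so that $n=y/R$ and~\eqref{EQ:Balance} reads $\int_\Gamma p\,y\md\sigma=0$. When we expand $w_u$, the cross terms integrate to zero. This leaves $\cW(u)=2M\int_\Gamma p\,u\cdot y\md\sigma$, which is~\eqref{EQ:Ball Identity}.

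Parametrize the chord from $z$ to $y$ by its direction $\theta$ and its offset $\xi\in\theta^\perp$, and let $\ell=|y-z|$. Since $|n\cdot\theta|=\ell/(2R)$ at both ends,
\[
\mathrm d\theta\md\xi=\Bigl(\frac{\ell}{2R}\Bigr)^2\ell^{1-d}\md\sigma(y)\md\sigma(z).
\]
Moreover, $w_u(y,z)$ is $\ell$ times the integral of $\theta\cdot(\sym u)\theta$ along the chord. Inserting these two formulas in~\eqref{EQ:Ball Identity} gives~\eqref{EQ:Filling} with $S$ as in~\eqref{EQ:Chord}. The exit point
\begin{equation}\label{EQ:Exit}
y(x,\theta)=x+\Bigl(\sqrt{(x\cdot\theta)^2+R^2-|x|^2}-x\cdot\theta\Bigr)\theta
\end{equation}
is continuous on $\overline D\times\Sph$. For each $x\in\overline D$, the chord length is positive for almost every $\theta$. Hence $S$ is continuous and positive definite on $\overline D$.

Finally, the function $x\mapsto\pi(B(x,R))$ vanishes at infinity. It therefore has a maximum, and the corresponding ball is balanced.
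\end{proof}

\begin{remark}
Balls are the only convex regions for which balance guarantees a reversible filling for all potentials. Indeed, such a filling requires $\int_\Gamma p\,Jy\cdot n\md\sigma=0$ for every skew matrix $J$. If this holds for all balanced $p$ near $1$, then $Jy\cdot n=v\cdot n$ on $\Gamma$ for some constant vector $v$. The flow of $Jy-v$ then preserves $D$ and fixes its centroid. So $D$ is invariant under all rotations about its centroid.
\end{remark}

\section{The optimal barrier}\label{SEC:Barrier}

We now let $\eps\to0$, possibly along a sequence. Since~\eqref{EQ:Balance} depends on $\eps$, the region must be allowed to move slightly with the temperature.

\subsection{The effective landscape}

For a region $D$, not necessarily convex, set $K_h:=\conv(\Gamma\cap\{F\le h\})$ and
\[
V_D(x):=
\begin{cases}
\min\{h:\ x\in K_h\}, & x\in\overline D,\\
F(x), & x\notin\overline D .
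\end{cases}
\]
We have $V_D\le F$ on $\Gamma$. The sublevel sets $\{V_D\le h\}=(\overline D\cap K_h)\cup(\{F\le h\}\setminus D)$ are compact.

Let $V$ be any function with compact sublevel sets such that $V-F$ is bounded. Let $H_V(x,y)$ be the infimum of the levels $h$ for which $x$ and $y$ lie in the same connected component of $\{V\le h\}$. The \emph{barrier} of $V$ is
\[
\sB(V):=\sup_{x,y\in\R^d}\Bigl(H_V(x,y)-\max\{F(x),F(y)\}\Bigr).
\]
Thus passes are measured with $V$, while depths are still measured with $F$. The barrier is finite by~\eqref{EQ:Confine}, and $\sB(F)$ is the usual critical depth. If $V\le V'+c$, then $\sB(V)\le\sB(V')+c$.

\subsection{A lower bound for all fillings}

\begin{theorem}[Speed limit]\label{THM:Lower}
Let $D_\eps=D+v_\eps$ with $v_\eps\to0$. Then
\[
\liminf_{\eps\to0}\eps\log T_\eps(D_\eps)\ge\sB(V_D).
\]
\end{theorem}
\begin{proof}
Write $V=V_D$, and fix $x,y$ and $h<H_V(x,y)$. We may assume $x\ne y$. Indeed, if $x=y$ then $V(x)>h$, and we can replace $y$ by a point arbitrarily close to $x$.

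The points $x$ and $y$ lie in different components of the compact set $\{V\le h\}\cup\{x,y\}$. This set therefore splits into two disjoint compact parts, one containing $x$ and the other $y$. Choose $f\in C_c^\infty(\R^d;[0,1])$ equal to $1$ near the first part and to $0$ near the second. Any constant differs from $f$ by at least $1/2$ near $x$ or near $y$, so
\begin{equation}\label{EQ:Variance}
Z\Var_\pi f\ge\exp\Bigl(-\frac{\max\{F(x),F(y)\}+o(1)}{\eps}\Bigr).
\end{equation}
We claim that for small $\eps$, uniformly over all fillings of $D_\eps$,
\begin{equation}\label{EQ:Lf}
\int|\cL f|\,p\md x\le Ce^{-h/\eps}.
\end{equation}
By compactness it suffices to prove this near each point $x_0\in\supp\nabla f$. Such a point satisfies $V(x_0)>h$.

The Langevin part of $\cL$ contributes near $x_0$ only if $x_0\notin D$. Then $F(x_0)\ge V(x_0)>h$, and the bound is immediate.

The drift-free part contributes only if $x_0\in\overline D$. Then $x_0\notin K_h$, so there is an open ball $B(z,\rho)\supset K_h$ whose closure does not contain $x_0$. The function $g(x):=(|x-z|^2-\rho^2)_+^3$ is $C^2$ and convex. It vanishes on this ball, and $\nabla^2g\ge cI$ on a neighborhood $N$ of $x_0$. We have $F>h$ on $\Gamma\setminus B(z,\rho)$, and by compactness also on $\partial D_\eps\setminus B(z,\rho)$ for small $\eps$. Hence~\eqref{EQ:Filling} gives
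\[
c\int_{N\cap D_\eps}\tr S\md x\le\int_{D_\eps}S:\nabla^2g\md x=\Lambda(\nabla g)\le Ce^{-h/\eps}.
\]
Since $|\cL f|\,p\le C\tr S$ in $D_\eps$, this proves~\eqref{EQ:Lf}.

For any solution with marginals $\pi$, It\^o's formula gives
\[
\Cov\bigl(f(X_0),f(X_t)\bigr)=\Var_\pi f+\mathbb E\Bigl[f(X_0)\int_0^t\cL f(X_s)\md s\Bigr]\ge\Var_\pi f-t\,\|\cL f\|_{L^1(\pi)} .
\]
Thus $T(X)\ge\Var_\pi f/(2\|\cL f\|_{L^1(\pi)})$. Combine this with~\eqref{EQ:Variance} and~\eqref{EQ:Lf}, and take the supremum over $h$, $x$ and $y$.
\end{proof}

\subsection{Fillings with large conductance}

A lower bound on the conductance gives an upper bound on the relaxation time. The following lemma is a two-weight form of the path argument of~\cite{HKS}.

\begin{lemma}\label{LMMA:Path}
Let $G$ be continuous, with $G-F$ bounded, and let the regions $D_\eps$ lie in a fixed ball. Suppose that for small $\eps$ we have $G\ge F$ outside $D_\eps$, and that $D_\eps$ has a reversible filling with $S\ge e^{-G/\eps}I$. Then $\limsup_{\eps\to0}\eps\log T_\eps^{\rm rev}(D_\eps)\le\sB(G)$.
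\end{lemma}
\begin{proof}
Enlarge $R_0$ so that $D_\eps\subset B(0,R_0)$. Let $f\in C_c^\infty(\R^d)$ and $\mathcal D:=Z\cE(f,f)/\eps$, so that $\mathcal D\ge\int|\nabla f|^2e^{-G/\eps}\md x$. Fix $\delta>0$ and a global minimizer $x_*$ of $F$.

Each point $x$ of $\mathcal K:=\overline B(0,R_0+2)$ is joined to $x_*$ by a compact connected subset of $\{G\le F(x)+\sB(G)+\delta\}$. These sets lie in one compact set. Choose $\rho>0$ so that $F$ and $G$ oscillate by at most $\delta$ on balls of radius $\rho$ centered there. Then $B(x,\rho)$ is joined to $B(x_*,\rho)$ by a finite chain of overlapping balls on which $G\le F(x)+\sB(G)+2\delta$. Let $\bar f$ be the Lebesgue mean of $f$ on $B(x_*,\rho)$. The unweighted Poincar\'e inequality along the chain gives
\[
\int_{B(x,\rho)}|f-\bar f|^2p\md x\le C_x\,e^{(\sB(G)+3\delta)/\eps}\,\mathcal D .
\]
Finitely many of the balls $B(x,\rho)$ cover $\mathcal K$, so the same bound holds for the integral over $\mathcal K$.

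For the tail, let $g=\chi(f-\bar f)$, where $\chi$ is a smooth cutoff equal to $0$ on $B(0,R_0+1)$ and to $1$ outside $\mathcal K$. By~\eqref{EQ:Confine}, $\dv(p\,x/|x|)\le-c_Fp/(2\eps)$ on $\supp\chi$ for small $\eps$. Multiplying by $g^2$, integrating by parts and using the Cauchy--Schwarz inequality, we get
\[
\int g^2p\md x\le C\eps^2\int|\nabla g|^2p\md x\le C\mathcal D+C\int_{\mathcal K}|f-\bar f|^2p\md x .
\]
Since $\sB(G)\ge0$, we obtain $Z\Var_\pi f\le Ce^{(\sB(G)+3\delta)/\eps}\mathcal D$. Let $\delta\to0$.
\end{proof}

The chord filling~\eqref{EQ:Chord} involves a product of two Gibbs weights, which can be exponentially smaller than what Theorem~\ref{THM:Lower} permits. The next proposition is the main estimate. It upgrades a representation of the load by chords to a filling whose conductance involves only one Gibbs weight.

\begin{proposition}\label{PROP:Upgrade}
Let $D$ be convex, and let $G$ be a Lipschitz function on $\overline D$ with $G\ge F$ on $\Gamma$. Suppose that $\Gamma$ contains a spherical cap $\omega$, and put $p_0:=\inf_\omega p$. Assume that the following hold for some $\kappa,c_0\in(0,1]$.
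\begin{itemize}
\item[\rm(a)] $\Lambda(u)\ge\kappa\,\cW(u)/M$ for every monotone $u$.
\item[\rm(b)] For every $x\in D$ and $\zeta\in\Sph$, the set
\[
\bigl\{\theta\in\Sph:\ \zeta\cdot\theta\ge c_0,\ F(y(x,\theta))\le G(x)\bigr\}
\]
has measure at least $c_0$.
\end{itemize}
Then $D$ has a reversible filling with
\[
S\ge c\,\eps\,\kappa\,(p_0/M)^2\,e^{-G/\eps}I .
\]
The constant $c$ depends only on $d$, $c_0$, the shape of $\omega$, and upper bounds for the diameter of $D$ and the Lipschitz constant of $G$.
\end{proposition}
\begin{proof}
Place the origin in $\omega$, and let $u$ be monotone. By~(a), $\Lambda$ vanishes on rigid motions. Note also that $p_0\le CM$.

\emph{Step 1: $u$ is close to a rigid motion on $\Gamma$.} The functions $1,z_1,\dots,z_d$ are linearly independent on $\omega$. So there is a bounded $\psi:\omega\to\R^d$ with $\int_\omega\psi\md\sigma=0$ and $\int_\omega\psi\otimes z\md\sigma=I$. Expanding $w_u$, we find
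\[
\int_\omega w_u(y,z)\,\psi(z)\md\sigma(z)=\mathsf a(y)-u(y)
\]
for an affine field $\mathsf a$. Since $w_u\ge0$, this implies
\begin{equation}\label{EQ:Affine}
\int_\Gamma p\,|u-\mathsf a|\md\sigma\le C\,\cW(u)/p_0 .
\end{equation}
Write $\mathsf a(y)=\mathsf r(y)+Ey$, with $\mathsf r$ rigid and $E$ symmetric. The differences of points of $\omega$ fill a set with nonempty interior. Therefore $E\mapsto\iint_{\omega\times\omega}|E(y-z)\cdot(y-z)|$ is a norm on symmetric matrices. As $E(y-z)\cdot(y-z)=w_u-w_{u-\mathsf a}$, estimate~\eqref{EQ:Affine} gives $|E|\le C\,\cW(u)/p_0^2$. The field $v:=u-\mathsf r$ is monotone, and by~(a) it satisfies
\begin{equation}\label{EQ:Korn}
\int_\Gamma p\,|v|\md\sigma\le CM\,\cW(u)/p_0^2\le C\kappa^{-1}(M/p_0)^2\Lambda(u).
\end{equation}

\emph{Step 2: from $\Gamma$ to the interior.} Let $x\in D$ with $v(x)\ne0$, and take $\zeta=v(x)/|v(x)|$ in~(b). For $\theta$ in the resulting set and $y=y(x,\theta)$, monotonicity gives
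\[
c_0|v(x)|\le v(x)\cdot\theta\le v(y)\cdot\theta\le|v(y)| .
\]
Also $e^{-G(x)/\eps}\le p(y)$. We integrate in $\theta$ and use $\mathrm d\theta\le|y-x|^{1-d}\md\sigma(y)$ to get
\[
c_0^2\,e^{-G(x)/\eps}|v(x)|\le\int_\Gamma p(y)\,|v(y)|\,|y-x|^{1-d}\md\sigma(y).
\]
The kernel is integrable in $x$, so $\int_De^{-G/\eps}|v|\md x\le C\int_\Gamma p\,|v|\md\sigma$.

\emph{Step 3: duality.} Since $\dv u=\dv v$ and $G\ge F$ on $\Gamma$, integration by parts and Step~2 give
\[
\int_De^{-G/\eps}\dv u\md x=\int_\Gamma e^{-G/\eps}v\cdot n\md\sigma+\frac1\eps\int_De^{-G/\eps}\nabla G\cdot v\md x\le\frac C\eps\int_\Gamma p\,|v|\md\sigma .
\]
By~\eqref{EQ:Korn}, condition~\eqref{EQ:Dual} holds with $\phi=c\,\eps\kappa(p_0/M)^2e^{-G/\eps}$ for a small $c$. After decreasing $c$ we also have $\phi\le p$ on $\Gamma$. Lemma~\ref{LMMA:Duality} completes the proof.
\end{proof}

\subsection{The exact barrier for balls}

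\begin{theorem}[Optimal barrier]\label{THM:Exact}
Let $D$ be a ball, and let $D_\eps=D+v_\eps$, with $v_\eps\to0$, be balanced at temperature $\eps$. Then
\[
\lim_{\eps\to0}\eps\log T_\eps(D_\eps)=\lim_{\eps\to0}\eps\log T^{\rm rev}_\eps(D_\eps)=\sB(V_D).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{THM:Lower}, only the upper bound for $T^{\rm rev}_\eps$ is needed. Write $V=V_D$. A point $x\in D$ belongs to $K_h$ exactly when every closed half-space with $x$ on its boundary meets $\Gamma\cap\{F\le h\}$. Hence
\begin{equation}\label{EQ:Maxmin}
V(x)=\max_{\zeta\in\Sph}\ \min_{\theta\cdot\zeta\ge0}F(y(x,\theta)).
\end{equation}
By~\eqref{EQ:Exit}, the right-hand side is continuous on $\overline D$ and equals $F$ on $\Gamma$. Points of $\Gamma$ are extreme points of $\overline D$, so $V=F$ there as well. Thus $V$ is continuous on $\R^d$.

Fix $\delta>0$ and a smooth $G$ with $V+\delta\le G\le V+2\delta$. For small $\eps$ we have $G\ge F$ outside $D_\eps$, and in particular on $\partial D_\eps$. We apply Proposition~\ref{PROP:Upgrade} to $D_\eps$. Condition~(a) holds with $\kappa=\min\{1,1/(2R)\}$, by~\eqref{EQ:Ball Identity}.

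To check~(b), let $x\in D_\eps$ and $\zeta\in\Sph$. By~\eqref{EQ:Maxmin} there is $\theta_0$ with $\theta_0\cdot\zeta\ge0$ and $F(y(x-v_\eps,\theta_0))\le V(x-v_\eps)$. The functions $F$, $V$ and~\eqref{EQ:Exit} are uniformly continuous on compact sets. So there is $\gamma>0$, independent of $x$, $\zeta$ and small $\eps$, with the following property. For $|\theta-\theta_0|\le\gamma$, the ray from $x$ in direction $\theta$ leaves $D_\eps$ at a point where $F\le V(x)+\delta\le G(x)$. For a suitable $c_0=c_0(\gamma,d)$, a set of these directions of measure at least $c_0$ satisfies $\theta\cdot\zeta\ge c_0$.

Let $\omega$ be a cap of small fixed size around a minimizer of $F$ on $\partial D_\eps$, so that $p_0/M\ge ce^{-\delta/\eps}$. For small $\eps$ we obtain a reversible filling with $S\ge e^{-(G+3\delta)/\eps}I$. Lemma~\ref{LMMA:Path} bounds the upper limit by $\sB(G+3\delta)\le\sB(V)+5\delta$, and $\delta$ is arbitrary.
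\end{proof}

The theorem applies to every potential. The balls of radius $R$ with maximal Gibbs mass are balanced, and their centers stay bounded as $\eps\to0$, so they converge along subsequences.

\begin{example}[Radial landscapes]
In the radial setting of~\cite{ERY26}, $D$ is a centered ball, $F=F_0$ on $\Gamma$, and $F$ increases along rays outside $D$. Then $V_D\equiv F_0$ in $D$ and $\sB(V_D)=F_0-\min F$. This is the exponent found there for the mean transition time of the scalar hybrid. Neither anisotropy nor irreversibility gives a smaller relaxation exponent on that interface.
\end{example}

\begin{example}[Two wells side by side]
Let $F$ be given by~\eqref{EQ:Example}, so that $\sB(F)=1$. The unit ball $D$ is balanced for every $\eps$ by symmetry. On $\Gamma$ we have $F=|x'|^4+|x'|^2$, and hence
\[
V_D(x)=|x'|^4+|x'|^2\le F(x)\qquad\text{in }\overline D .
\]
The function $V_D$ increases with $|x'|$. It vanishes on the segment joining the minima and increases along the axis beyond them. Its sublevel sets are therefore connected, and $\sB(V_D)=0$. The optimal relaxation time on this fixed interface is $e^{o(1)/\eps}$, while every scalar hybrid needs time at least $e^{(1-o(1))/\eps}$.
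\end{example}

\section{Removing the barrier of a general double well}\label{SEC:Capsule}

For a general double well, we span the gap between the wells with a \emph{capsule}
\[
D(a,b):=\{x:\ \dist(x,[a,b])<r\}.
\]
We write $L=|b-a|$ and $\nu=(b-a)/L$. For $y\in\Gamma$, let $a+s(y)(b-a)$ be the nearest point of the axis $[a,b]$. Thus $s=0$ on the hemisphere around $a$, $s=1$ on the hemisphere around $b$, and
\begin{equation}\label{EQ:Normal}
r\,n(y)=(1-s)(y-a)+s\,(y-b).
\end{equation}

\subsection{Capsules in equilibrium}

Let $h$ be a regular value of $F$, and suppose that $\{F\le h\}$ is the disjoint union of two nonempty compact sets $C^-$ and $C^+$. Let $\ell_0$ be their distance, and let $\mathcal P\subset\partial C^-\times\partial C^+$ be the set of pairs at distance $\ell_0$. We look for a capsule whose two ends are pulled along the axis with equal force. A min--max argument finds one, with no nondegeneracy assumption on $\mathcal P$.

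\begin{lemma}\label{LMMA:Equilibrium}
Fix a sufficiently small $r>0$. For all small $\eps$ there is a capsule $D(a_\eps,b_\eps)$ such that
\begin{equation}\label{EQ:Equilibrium}
\int_\Gamma(1-s)\,p\,n\md\sigma=-e^{-h/\eps}\nu,\qquad\int_\Gamma s\,p\,n\md\sigma=e^{-h/\eps}\nu .
\end{equation}
As $\eps\to0$, the distance from its pair of tips $(a_\eps-r\nu,\,b_\eps+r\nu)$ to $\mathcal P$ tends to zero.
\end{lemma}
\begin{proof}
When $a$ and $b$ move with velocities $\dot a$ and $\dot b$, the normal velocity of $\Gamma$ is $((1-s)\dot a+s\dot b)\cdot n$. So~\eqref{EQ:Equilibrium} says that $(a,b)$ is a critical point of the $C^1$ function
\[
\Phi_\eps(a,b):=e^{h/\eps}\int_{D(a,b)}p\md x-|b-a| .
\]

\emph{Step 1: coordinates.} For $(y,z)\in\partial C^-\times\partial C^+$, let $\nu=(z-y)/|z-y|$. If $(y,z)\in\mathcal P$, then $\nabla F(y)$ and $-\nabla F(z)$ are positive multiples of $\nu$. Moreover
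\[
\dist(y+\alpha\nu,C^-)=\alpha=\dist(z-\alpha\nu,C^+)\qquad\text{for }0\le\alpha\le\ell_0 .
\]
Take $r<\ell_0/4$ so small that the signed distances to $\partial C^\pm$ are smooth in collars of width $3r$, and that property (i) below holds on $\mathcal P$. By continuity, there is a compact neighborhood $\mathcal N$ of $\mathcal P$ in $\partial C^-\times\partial C^+$ on which:
\begin{itemize}
\item[(i)] $\nu\cdot\nabla F>0$ on $\overline B(y,3r)$, and $\nu\cdot\nabla F<0$ on $\overline B(z,3r)$;
\item[(ii)] $\dist(y+\alpha\nu,C^-)$ and $\dist(z-\alpha\nu,C^+)$ are strictly increasing for $\alpha\in[0,2r]$, and exceed $r$ for $\alpha\in[3r/2,|z-y|]$.
\end{itemize}
Put $a=y+\alpha\nu$ and $b=z-\beta\nu$, with $\alpha,\beta\in[r/2,2r]$. By (i) the line is transversal to $\partial C^\pm$, so $(y,z,\alpha,\beta)\mapsto(a,b)$ is a local diffeomorphism. By (ii) there are unique $\alpha^*,\beta^*\in[r,3r/2)$, continuous in $(y,z)$, for which the corresponding points $a^*,b^*$ satisfy $\dist(a^*,C^-)=\dist(b^*,C^+)=r$.

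\emph{Step 2: minimization along the line.} For fixed $(y,z)$,
\[
\partial_\alpha\Phi_\eps=1-e^{h/\eps}\int_{\{s=0\}}p\,|n\cdot\nu|\md\sigma .
\]
This is independent of $\beta$. It is strictly increasing in $\alpha$, because the hemisphere moves in the direction $\nu$, along which $p$ decreases by (i). The same holds with $\alpha$ and $\beta$ exchanged. So $\Phi_\eps$ is strictly convex in $(\alpha,\beta)$ and has a unique minimizer on the square. Let $\Theta_\eps(y,z)$ be the minimum value.

Fix a small $\delta>0$. The following statements hold uniformly on $\mathcal N$, by compactness. At $(\alpha^*+\delta,\beta^*+\delta)$, the closed capsule lies in $\{F>h\}$ by (ii), so $\Phi_\eps=-|b^*-a^*|+2\delta+o(1)$. If $\alpha\le\alpha^*-\delta$ or $\beta\le\beta^*-\delta$, the capsule meets $\{F<h\}$ and $\Phi_\eps\to\infty$. In all cases,
\[
\Phi_\eps\ge-|b^*-a^*|+(\alpha-\alpha^*)+(\beta-\beta^*).
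\]
Consequently the minimizer converges uniformly to $(\alpha^*,\beta^*)$, and $\Theta_\eps\to-|b^*-a^*|$ uniformly. In particular, the minimizer is interior for small $\eps$.

\emph{Step 3: maximization over lines.} The triangle inequality gives $|b^*-a^*|\ge\ell_0-2r$, with equality on $\mathcal P$. Conversely, if equality holds, then $a^*$, $b^*$ and their nearest points in $C^-$, $C^+$ are aligned. These nearest points are then $a^*-r\nu$ and $b^*+r\nu$. By (ii) they coincide with $y$ and $z$, so $(y,z)\in\mathcal P$.

The maximizers of $\Theta_\eps$ therefore approach $\mathcal P$, and are interior to $\mathcal N$ for small $\eps$. Since the minimizer in Step~2 is unique, the envelope theorem shows that $\Theta_\eps$ is differentiable, with gradient $\partial_{(y,z)}\Phi_\eps$ evaluated at that minimizer. At a maximizer of $\Theta_\eps$, all derivatives of $\Phi_\eps$ thus vanish. Finally, $\alpha^*=\beta^*=r$ on $\mathcal P$, which gives the convergence of the tips.
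\end{proof}

\begin{lemma}\label{LMMA:Capsule Load}
The capsules of Lemma~\ref{LMMA:Equilibrium} satisfy $M=e^{-(h+o(1))/\eps}$. They satisfy condition~{\rm(a)} of Proposition~\ref{PROP:Upgrade} with $\kappa=e^{-o(1)/\eps}$.
\end{lemma}
\begin{proof}
Consider any limit capsule, with tips $(y^-,y^+)\in\mathcal P$. Its axis is at distance $r$ from $\{F\le h\}$, so the minimum of $F$ on its boundary is $h$. This gives the estimate of $M$. Each point of its closed cylindrical part is within distance $((\ell_0-r)^2+r^2)^{1/2}<\ell_0$ of both tips, and so belongs to neither $C^+$ nor $C^-$. By compactness of $\mathcal P$, there is $c>0$ such that $\int_\Gamma s(1-s)p\md\sigma\le Ce^{-(h+c)/\eps}$. Hence
\[
\tau:=re^{-h/\eps}-L\int_\Gamma s(1-s)\,p\md\sigma=(1+o(1))\,re^{-h/\eps}>0 .
\]

Let $\mu_-=(1-s)p\,\sigma$ and $\mu_+=sp\,\sigma$, with masses $M_\pm$ and barycenters $\bar y_\pm$. We have $y-a=rn+sL\nu$ and $y-b=rn-(1-s)L\nu$. So~\eqref{EQ:Equilibrium} gives
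\[
\bar y_-=a-\frac{\tau}{M_-}\nu,\qquad\bar y_+=b+\frac{\tau}{M_+}\nu .
\]
Put $\ell=|\bar y_+-\bar y_-|\in[L,L+2r]$ and $q_\pm=\tau/(\ell M_\pm)$. Then $1-q_\pm\ge L/\ell$, and
\[
a=(1-q_-)\bar y_-+q_-\bar y_+,\qquad b=(1-q_+)\bar y_++q_+\bar y_- .
\]
By~\eqref{EQ:Normal}, $r\Lambda(u)=\int u\cdot(y-a)\md\mu_-+\int u\cdot(y-b)\md\mu_+$. We substitute the expressions for $a$ and $b$ and symmetrize. With $\cW_{ij}:=\iint w_u\md\mu_i\md\mu_j$, this yields the identity
\[
r\Lambda(u)=\frac{1-q_-}{2M_-}\cW_{--}+\frac{1-q_+}{2M_+}\cW_{++}+\frac{\tau}{\ell M_-M_+}\cW_{-+}.
\]
For monotone $u$, each $\cW_{ij}$ is nonnegative, and $\cW(u)=\cW_{--}+2\cW_{-+}+\cW_{++}$. Since $M_\pm\le M$, condition~(a) holds with $\kappa=c\min\{1,\tau/M\}=e^{-o(1)/\eps}$.
\end{proof}

\subsection{Arbitrarily small barriers}

Let $F$ be a Morse function. By~\eqref{EQ:Confine} it has finitely many critical points. Let $m_0,\dots,m_N$ be its local minima, with $N\ge1$, ordered by increasing value of $F$. For $k\ge1$, let $\Sigma_k$ be the union of the shortest segments from $m_k$ to the compact set $\{F\le F(m_k)\}\setminus\{m_k\}$.

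\begin{theorem}[Barrier removal]\label{THM:Remove}
Suppose that $N=1$. More generally, suppose that $F(m_1)<\dots<F(m_N)$ and that the sets $\Sigma_1,\dots,\Sigma_N$ are pairwise disjoint. Then for every $\eta>0$ there are $r>0$ and regions $D_\eps$, each a disjoint union of $N$ capsules of radius $r$, such that
\[
\limsup_{\eps\to0}\eps\log T^{\rm rev}_\eps(D_\eps)<\eta .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the capsules.} Let $h_k=F(m_k)+\gamma$, with $\gamma\in(0,1)$ so small that each $h_k$ is a regular value and $h_k<F(m_{k+1})$ for $1\le k<N$. Let $C_k^-$ be the component of $\{F\le h_k\}$ that contains $m_k$, and let $C_k^+$ be the rest. As $\gamma\to0$, $C_k^-$ shrinks to $m_k$ and $C_k^+$ decreases to $\{F\le F(m_k)\}\setminus\{m_k\}$. The shortest segments between $C_k^-$ and $C_k^+$ thus accumulate in $\Sigma_k$. For small $\gamma$, the segments belonging to different $k$ are at a positive distance from each other.

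For small $r$, Lemma~\ref{LMMA:Equilibrium} now gives $N$ capsules with disjoint closures. Let $D_\eps$ be their union. It suffices to bound the upper limit along a sequence $\eps\to0$ for which the tips of the $k$th capsule converge to the ends of a shortest segment $I_k$. Let $I_k'\subset I_k$ be the limit of the axes.

\emph{Step 2: the bridged landscape.} Let $U=h_k$ on $I_k$ and $U=F$ elsewhere, so that $U\le F$. We claim that $\sB(U)\le\gamma$.

Any point $x$ is joined in $\{F\le F(x)\}$ to a local minimum. To see this, follow the negative gradient flow and step off downhill at each critical point that is not a minimum. If the minimum reached is $m_k$ with $k\ge1$, then $C_k^-\cup I_k$ joins it in $\{U\le h_k\}$ to a component of $C_k^+$. That component contains a local minimum $m_j$, and $j<k$ by the choice of $\gamma$. By induction, $x$ is joined to $m_0$ in $\{U\le F(x)+\gamma\}$. This proves the claim.

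\emph{Step 3: the fillings.} Let $L_F$ be a Lipschitz constant of $F$ on a large ball that contains all the capsules and segments. It can be chosen independently of $\gamma$, $r$ and $\eps$. Let $\chi_k$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $I_k'$ and supported within distance $r/4$ of $I_k'$. Define
\[
G:=F+4L_Fr-\sum_{k=1}^N\chi_k\,(F-h_k).
\]
On $\supp\chi_k$ we have $F>h_k$, and hence $G\ge h_k+4L_Fr$. Off these supports $G=F+4L_Fr$, and for small $\eps$ this includes the complement of $D_\eps$. Also $G\le U+5L_Fr$, since $F\le h_k+L_Fr$ on $I_k\setminus I_k'$.

We check condition~(b) of Proposition~\ref{PROP:Upgrade} on the $k$th capsule $D(a,b)$, with $c_0$ independent of $\eps$. Let $x\in D(a,b)$ and $\zeta\in\Sph$.

Suppose first that $x\notin\supp\chi_k$. Every ray with $|\theta\cdot\nu|\le1/2$ leaves the capsule within distance $4r$ of $x$, at a point where $F\le F(x)+4L_Fr=G(x)$. This set of directions is symmetric under $\theta\mapsto-\theta$ and has a fixed positive measure. So a fixed portion of it satisfies $\theta\cdot\zeta\ge c_0$.

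Suppose next that $x\in\supp\chi_k$. For small $\eps$, $x$ is within distance $r/2$ of $[a,b]$. By symmetry we may assume $\zeta\cdot a\ge\zeta\cdot b$. The point $y_0=a+r\zeta$ then lies on the boundary, and $\zeta\cdot(y_0-x)\ge r/2$. The capsule is convex and contains $B(x,r/2)$, so $\theta\mapsto y(x,\theta)$ is Lipschitz, uniformly in $x$ and $\eps$. Hence all directions in a cap of fixed size around $(y_0-x)/|y_0-x|$ satisfy $\theta\cdot\zeta\ge c_0$ and $|y(x,\theta)-y_0|\le r$. These exit points are within distance $4r$ of an end of $I_k$. At such points $F\le h_k+4L_Fr\le G(x)$. This proves~(b).

Condition~(a) is Lemma~\ref{LMMA:Capsule Load}. Given $\delta>0$, let $\omega$ be a cap of small fixed size around a tip, so that $p_0/M\ge e^{-\delta/\eps}$ for small $\eps$. Proposition~\ref{PROP:Upgrade}, applied to each capsule, gives a reversible filling of $D_\eps$ with $S\ge e^{-(G+3\delta)/\eps}I$ for small $\eps$. By Lemma~\ref{LMMA:Path} and Step~2,
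\[
\limsup_{\eps\to0}\eps\log T_\eps^{\rm rev}(D_\eps)\le\sB(G)+3\delta\le\gamma+5L_Fr+3\delta .
\]
It remains to choose $\gamma$, then $r$, and then $\delta$ small enough.
\end{proof}

\section{Concluding remarks}\label{SEC:Concl}

The level-set condition in the hybrid sampler comes from the isotropy of its noise. Once the noise may be anisotropic, the interface has to satisfy an equilibrium condition instead. The conductance that can then be sustained at a point is limited by the lowest part of the interface whose convex hull contains that point. This is enough to cross an ordinary saddle, which a scalar hybrid cannot do any faster than Langevin dynamics in a landscape without local maxima.

These results concern continuous time and fixed dimension. The optimal fillings come from a separation argument, and the capsules are placed using the location of the wells. As in~\cite{ERY26}, the diffusion coefficient is exponentially large on the barrier, so we make no claim about the cost of a time discretization. We have proved that the bound of Theorem~\ref{THM:Lower} is exact only for balls. We also do not know whether the disjointness assumption for three or more wells can be dropped from Theorem~\ref{THM:Remove}.

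{\small
\begin{thebibliography}{99}

\bibitem{BZ} {\sc R.~Baptista and O.~Zahm}, {\em Gradient-free Riemannian Langevin sampler}, arXiv:2607.07519, (2026).

\bibitem{BB} {\sc K.~Bo{\l}botowski and G.~Bouchitt\'e}, {\em Kantorovich--Rubinstein duality theory for the Hessian}, arXiv:2412.00516, (2024).

\bibitem{BMMS} {\sc G.~Bouchitt\'e, O.~Mattei, G.~W. Milton, and P.~Seppecher}, {\em On the forces that cable webs under tension can support and how to design cable webs to channel stresses}, arXiv:1810.12421, (2018).

\bibitem{CTZ} {\sc T.~Cui, X.~Tong, and O.~Zahm}, {\em Optimal Riemannian metric for Poincar\'e inequalities and how to ideally precondition Langevin dynamics}, arXiv:2404.02554, (2024).

\bibitem{DP} {\sc G.~Del~Piero}, {\em Constitutive equation and compatibility of the external loads for linear elastic masonry-like materials}, Meccanica, 24 (1989), pp.~150--162.

\bibitem{ERY24} {\sc B.~Engquist, K.~Ren, and Y.~Yang}, {\em Sampling with adaptive variance for multimodal distributions}, arXiv:2411.15220, (2024).

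\bibitem{ERY26} {\sc B.~Engquist, K.~Ren, and Y.~Yang}, {\em Sampling using hybrid stochastic dynamics}, arXiv:2606.26314, (2026).

\bibitem{Fathi} {\sc M.~Fathi}, {\em Stein kernels and moment maps}, Ann. Probab., 47 (2019), pp.~2172--2185.

\bibitem{FOT} {\sc M.~Fukushima, Y.~Oshima, and M.~Takeda}, {\em Dirichlet Forms and Symmetric Markov Processes}, de Gruyter, second~ed., 2011.

\bibitem{GG} {\sc M.~Giaquinta and E.~Giusti}, {\em Researches on the equilibrium of masonry structures}, Arch. Rational Mech. Anal., 88 (1985), pp.~359--392.

\bibitem{Grisvard} {\sc P.~Grisvard}, {\em Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HKS} {\sc R.~A. Holley, S.~Kusuoka, and D.~W. Stroock}, {\em Asymptotics of the spectral gap with applications to the theory of simulated annealing}, J. Funct. Anal., 83 (1989), pp.~333--347.

\bibitem{LSS} {\sc S.~Lan, J.~Streets, and B.~Shahbaba}, {\em Wormhole Hamiltonian Monte Carlo}, in Proceedings of the AAAI Conference on Artificial Intelligence, 2014.

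\bibitem{LPRSS} {\sc T.~Leli\`evre, G.~A. Pavliotis, G.~Robin, R.~Santet, and G.~Stoltz}, {\em Optimizing the diffusion coefficient of overdamped Langevin dynamics}, arXiv:2404.12087, (2024).

\bibitem{RS} {\sc G.~O. Roberts and O.~Stramer}, {\em Langevin diffusions and Metropolis--Hastings algorithms}, Methodol. Comput. Appl. Probab., 4 (2002), pp.~337--357.

\bibitem{Serre} {\sc D.~Serre}, {\em Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 35 (2018), pp.~1209--1234.

\bibitem{Temam} {\sc R.~Temam}, {\em Mathematical Problems in Plasticity}, Gauthier-Villars, 1985.

\bibitem{Trevisan} {\sc D.~Trevisan}, {\em Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients}, Electron. J. Probab., 21 (2016), paper no.~22.

\end{thebibliography}
}

\end{document}
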